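\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dt}{\Delta t}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\os}{\mathcal{O}_*}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}_\Omega}

\title{A Sharp Fill Distance Condition for Meshfree Gradient Projection\\
in Stochastic Optimal Control with Deterministic Controls}
\author{Claude}
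\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the meshfree gradient projection method for stochastic control problems with deterministic controls. For operators with nonnegative basis functions, Sun and Bao bounded the error of the computed gradient by $\oo(\Dt+h^2/\Dt)$, where $h$ is the fill distance. This bound is of first order only if $h\lesssim\Dt$. Under their smoothness hypotheses, we prove that a filtered moving least squares operator gives first order as soon as $h\le\sqrt{\Dt}$, and that on lattices no operator can improve this scaling. If in addition the first derivatives of the data are $C^r$ in the state, $r\ge3$, then $h\le\Dt^{1/r+\eta}$ suffices for any $\eta>0$, and for $r\ge4$ the exponent $1/r$ is optimal. For Mat\'ern interpolation of order $s>d/2+4$ and $r=s$, the error is $\oo(\Dt+h^{s-2-d/2-\eta})$ with no relation between $h$ and $\Dt$. The nodes only have to fill a slowly growing cube, and the diffusion may degenerate. The same bounds hold for the control under the usual monotonicity and Lipschitz conditions.
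\end{abstract}

\textbf{keywords:} stochastic optimal control, gradient projection, backward stochastic differential equations, moving least squares, radial basis functions, lower bounds

\section{Introduction}
The stochastic maximum principle expresses the gradient of a cost functional through an adjoint backward stochastic differential equation (BSDE) \cite{YZ}. Gradient projection methods solve this equation numerically and update the control by a projected gradient step \cite{DSL,Gong}. Gong, Liu, Tang, Zhao and Zhou \cite{Gong} proved first order convergence of such a method on spatial grids. Later developments include second order time stepping \cite{FZZ} and sample-wise methods, which use random paths in place of a spatial approximation \cite{SB2}.

Sun and Bao \cite{SB} replaced the grid by scattered nodes, with moving least squares (MLS) or radial basis function (RBF) approximation. Their main result \cite[Theorem 4.9]{SB} bounds the errors of the adjoint solution and of the gradient by
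\begin{equation}\label{old}
\oo(\Dt)+\oo(h^2/\Dt).
\end{equation}
First order accuracy then requires about $\Dt^{-d}$ nodes per unit volume, as on a grid. Moreover, the proof assumes nonnegative basis functions whose sum is at most one. MLS and RBF bases generally change sign, and a basis that reproduces quadratic polynomials must do so.

The same difficulty is known for semi-Lagrangian schemes. On scattered nodes, Hangelbroek, Rieger and Wright \cite{HRW} obtain high order maximum norm estimates for first order equations from operators of norm $1+\oo(\Dt)$; they too need $h\lesssim\Dt$. Stability of high order interpolation on grids is proved in \cite{FM}. In one dimension, Takemura \cite{Tak1,Tak2} analyzes spline and Hermite schemes through their minimal norm property. The $L^2$ estimates in \cite{Tak1} have a spatial term $h^{2s}/\Dt$, so they already allow $h\gg\Dt$. For deterministic dynamic programming, the factor $1/\Dt$ has been removed at first order in $h$ \cite{AM,FN}. Convergence of kernel collocation for nonlinear parabolic equations is studied in \cite{Nak}.

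In this paper we keep the time stepping of \cite{SB}, drop positivity, and determine how large the fill distance may be. We bound the first adjoint component pointwise, the second in mean square along the Euler chain, and the gradient in $L^2(0,T)$. The results hold in every dimension, without ellipticity and without quasi-uniformity of the nodes, which have to fill a cube whose side is a small negative power of $\Dt$ or $h$.
\begin{enumerate}
\item Under the smoothness hypotheses of \cite{SB}, MLS followed by a convolution filter has error $\oo(\Dt)$ if $h\le\sqrt{\Dt}$ (Theorem \ref{main}). The choice $\Dt=h^2$ gives the error $\oo(h^2)$, whereas \eqref{old} is never smaller than $\oo(h)$. On lattices, no approximation operator can do better than $h^2$ under these hypotheses (Theorem \ref{lower}).
\item If the first derivatives of the data are also $C^r$ in the state, $r\ge3$, then $h\le\Dt^{1/r+\eta}$ suffices, and $\oo(\Dt^{-d/r-\eta})$ nodes are enough, for any $\eta>0$ (Theorem \ref{main}). For $r\ge4$, every deterministic method with error $\oo(\Dt)$ on this class needs at least $c\Dt^{-d/r}$ nodes (Theorem \ref{lower}).
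\item For $r=s>d/2+4$, unfiltered interpolation with the Mat\'ern kernel of $H^s(\R^d)$ has error $\oo(\Dt+h^{s-2-d/2-\eta})$, however small $\Dt$ is (Theorem \ref{rbf}).
\end{enumerate}
The bounds pass to the control if $J'$ is Lipschitz and strongly monotone around the optimal control $u^*$, and $u^*$ and $J'(u^*)$ are Lipschitz in time. Our constants depend on the dimension, and the polynomial degrees we use are large and not optimized. The results are asymptotic, and we report no computations.

Positivity is replaced by a maximum principle for local $L^2$ averages whose centers follow the Euler chain. For RBF interpolation we use instead that sums of interpolation errors over many steps still vanish at the nodes. Several ingredients are classical. The energy estimate for discrete BSDEs follows \cite{Gong,SB}. Stabilization by high order dissipation is familiar from difference and RBF schemes \cite{Tho,FL}, and uniformly local norms appear in \cite{Kato}. Stability from a minimal norm property is the idea of \cite{GHL,Tak1}, and bounds for functions with scattered zeros are developed in \cite{NWW}.

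Section \ref{GPM} states the problem and the hypotheses, and Section \ref{Algorithm} describes the algorithm. The error estimates are proved in Section \ref{Analysis}. Section \ref{Sharp} contains the examples that show sharpness.

\section{The control problem and its gradient}\label{GPM}
Let $W$ be a Brownian motion in $\R^m$, let $\mathbf C\subset\R^{d_1}$ be nonempty, closed and convex, and let $U$ be the set of deterministic $u\in L^2(0,T;\R^{d_1})$ with values in $\mathbf C$. The state starts at $x_0\in\R^d$, and
\[
dx_t=b(x_t,u_t)dt+\sum_{l=1}^m\sigma_l(x_t,u_t)dW^l_t,\qquad
J(u)=\E\Big[\int_0^T\big(j(x_t,u_t)+j_0(u_t)\big)dt+k(x_T)\Big].
\]
All data are $C^1$, and $\nabla j_0$ grows at most linearly. We seek a minimizer $u^*$ of $J$ on $U$.

Put $A=(D_xb)^\top$, $B_l=(D_x\sigma_l)^\top$ and $g=\nabla_xj$, and let $\mathcal L$ be the generator of $x_t$. The solution of the adjoint BSDE is $(p(t,x_t),q(t,x_t))$, where
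\begin{equation}\label{pde}
-\partial_tp=\mathcal Lp+Ap+\sum_lB_lq_l+g,\qquad q_l=(D_xp)\sigma_l,\qquad p(T)=\nabla k .
\end{equation}
The gradient is given by (see \cite{YZ,Gong})
\[
J'(u)(t)=\E\psi(t,x_t)+\nabla j_0(u_t),\qquad
\psi=H[p,q]:=(D_ub)^\top p+\sum_l(D_u\sigma_l)^\top q_l+\nabla_uj .
\]

Let $\Dt=T/N$ and $t_n=n\Dt$. The set $U_N\subset U$ consists of the controls that take a constant value $u_n$ on each $[t_n,t_{n+1})$. With $\jb x=(1+|x|^2)^{1/2}$, we write
\[
f=\os(\varrho)\quad\text{if}\quad |f(x)|\le C\varrho\jb x^a\ \text{ for all }x\in\R^d .
\]
Throughout, constants such as $C$ and $a$ do not depend on $\Dt$, $h$, the nodes, the time, or the control in $U_N$, and $\Dt$ and $h$ are below a threshold with the same independence. A family of functions is \emph{in $\cC^i$} if its $x$-derivatives of orders $0,\dots,i$ are continuous and $\os(1)$. We use the following hypotheses, with continuous derivatives and bounds that are uniform in the control.
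\begin{itemize}
\item[(H)] The quantities $b(0,\cdot)$, $\sigma_l(0,\cdot)$, $D_ub$, $D_u\sigma_l$ and the $x$-derivatives of $b,\sigma_l$ of orders $1,\dots,4$ are bounded, and $g\in\cC^2$. For $u\in U_N$, the function $p$ is continuous and piecewise $C^1$ in time, and $p(t),\psi(t)\in\cC^4$.
\item[(A$_r$)] The quantities $b(0,\cdot)$, $\sigma_l(0,\cdot)$ and the $x$-derivatives of $A,B_l,D_ub,D_u\sigma_l$ of orders $0,\dots,r$ are bounded, and $g,\nabla_uj,\nabla k\in\cC^r$.
\item[(C)] There are $c_0,C_0>0$ such that, for $u\in U$,
\[
(J'(u)-J'(u^*),u-u^*)\ge c_0\|u-u^*\|^2,\qquad\|J'(u)-J'(u^*)\|\le C_0\|u-u^*\| ,
\]
and $u^*$ and $J'(u^*)$ are Lipschitz in time.
\end{itemize}
Hypothesis (H) is assumed from now on. It collects the smoothness used in Lemma 4.8 and in the proof of Theorem 4.9 of \cite{SB}, with polynomial growth allowed. Hypothesis (C) is needed only to pass from the gradient to the control.

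We recall a standard consequence of the differentiability of SDE flows \cite[Chapter 2]{Kry}. If the $x$-derivatives of $b,\sigma_l$ of orders $1,\dots,i$ are bounded and $f\in\cC^i$, $i\ge2$, then $\E[f(x_{t'})\,|\,x_t=\cdot\,]$ is in $\cC^i$ and solves the backward Kolmogorov equation. Since $p$ is the $x$-gradient of the expected remaining cost, (A$_r$) implies (H) when $r\ge5$.

\section{Numerical algorithm}\label{Algorithm}
\subsection{Temporal discretization of the control}
Given an approximate gradient $J_N'$, a step size $\rho$ and $u^0\in U_N$, we iterate
\begin{equation}\label{iter}
u^{i+1}=P_{U_N}\big(u^i-\rho J_N'(u^i)\big),
\end{equation}
where $P$ denotes the metric projection in $L^2$. The next statement is a version of the convergence theorem in \cite{Gong}.

\begin{theorem}\label{opt}
Assume (C) and $0<\rho<2c_0/C_0^2$. Let $\theta=(1-2c_0\rho+C_0^2\rho^2)^{1/2}<1$ and $\epsilon_N=\sup_{u\in U_N}\|J_N'(u)-J'(u)\|$. Then
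$\|u^i-u^*\|\le\theta^i\|u^0-u^*\|+C(\epsilon_N+\Dt)$.
\end{theorem}
\begin{proof}
Let $z=u^*-\rho J'(u^*)$, so that $u^*=P_Uz$. We have $P_{U_N}=P_U\Pi_N$, where $\Pi_N$ averages over the time intervals. Projections are nonexpansive, hence
\[
\|u^{i+1}-u^*\|\le\|u^i-\rho J_N'(u^i)-z\|+\|\Pi_Nz-z\|\le\theta\|u^i-u^*\|+\rho\epsilon_N+C\Dt .\qedhere
\]
\end{proof}

\subsection{Approximation of conditional expectations}
Let $\xi$ be a symmetric, finitely supported random vector in $\R^m$ with $\E\xi\xi^\top=I$. A Gauss--Hermite rule with at least two points per direction is an example. A subscript $n$ on a coefficient, on $\mathcal L$ or on $H$ means evaluation at $u_n$. Define
\begin{gather*}
V_n=\Dt\,b_n+\sqrt{\Dt}\sum_l\xi_l\sigma_{n,l},\qquad\Phi_n(x)=x+V_n(x),\\
\cT_nf=\E[f\circ\Phi_n],\qquad\cZ_{n,l}f=\Dt^{-1/2}\,\E[\xi_l\,f\circ\Phi_n].
\end{gather*}
The Euler chain $Y_n$ starts at $x_0$ and has the transition operators $\cT_n$. Since $DV_n=\oo(\sqrt{\Dt})$, each $\Phi_n$ is a diffeomorphism of $\R^d$.

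\subsection{Fully discretized schemes}
Let $X$ be a finite subset of $\Omega=[-R,R]^d$ whose fill distance in $\Omega$ is at most $h$. Let $I_h$ and $I_h^*$ be linear operators that turn values on $X$ into functions on $\R^d$. The first is used in the time stepping and the second for output. The scheme of \cite{SB} is $p_N=\nabla k$ and
\begin{equation}\label{scheme}
q_n=\cZ_nI_hp_{n+1},\qquad
p_n=\cT_nI_hp_{n+1}+\Dt\Big(g_n+A_np_n+\sum_lB_{n,l}q_{n,l}\Big).
\end{equation}
On $[t_n,t_{n+1})$ the gradient is approximated by nested expectations:
\begin{equation}\label{grad}
w^n_n=H_n[p_n,q_n],\qquad w^n_i=\cT_iI_hw^n_{i+1}\ \ (i<n),\qquad J_N'(u)=I_h^*w^n_0(x_0)+\nabla j_0(u_n).
\end{equation}
These formulas are only evaluated on $X$, but in the analysis we let them define functions on $\R^d$. Solving for $p_n$ gives $p_n=\cS_nI_hp_{n+1}+\Dt\,G_n$, where $G_n=(I-\Dt A_n)^{-1}g_n$ and
\[
\cS_nf=\E[\Lambda_n\,f\circ\Phi_n],\qquad\Lambda_n=(I-\Dt A_n)^{-1}\Big(I+\sqrt{\Dt}\sum_l\xi_lB_{n,l}\Big).
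\]
Everything we prove for $(\cS_n,G_n)$ also holds for $(\cT_n,0)$, by taking $\Lambda_n=I$.

\subsection{The meshfree operators}\label{ops}
We use the following observation. If $C_*=C_*(d,s)$ is large, every cube in $\Omega$ of side at least $C_*h$ contains nodes that are unisolvent for the space $\pi_{s-1}$ of polynomials of degree less than $s$, and whose Lagrange polynomials are uniformly bounded on that cube. Indeed, take the nodes nearest to a scaled copy of a fixed unisolvent set in the open unit cube, and use the continuity of the Vandermonde determinant.

\medskip\noindent\textbf{Filtered MLS.}
Let $s$ be even. Let $Qf=\sum_{z\in X}f(z)\varphi_z$, with measurable $\varphi_z$ that vanish outside $\Omega$, be such that for $y\in\Omega$
\begin{equation}\label{lpr}
Q\pi(y)=\pi(y)\ \ (\pi\in\pi_{s-1}),\qquad\sum_z|\varphi_z(y)|\le C_1,\qquad\varphi_z(y)=0\ \text{ if }|y-z|>C_2h .
\end{equation}
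MLS of degree $s-1$ on a maximal $h$-separated subset of $X$ has these properties \cite[Chapter 4]{Wen}. By the observation above, so does piecewise interpolation on a partition of $\Omega$ into cubes of side between $C_*h$ and $2C_*h$.

Fix an even, compactly supported probability density $K_0\in C^{s+1}(\R^d)$ and define $K$ by
\[
\widehat K=1-(1-\widehat K_0^{\,2})^{s/2}.
\]
Then $K$ is a finite combination of convolution powers of $K_0$, and convolution with $K_\delta=\delta^{-d}K(\cdot/\delta)$ reproduces $\pi_{s-1}$. We set
\begin{equation}\label{mls}
\kappa=\Dt^{2/s},\quad\delta=h/\kappa,\quad\ell=h/\kappa^2,\qquad I_hf=K_\delta*Qf,\qquad I_h^*f=K_\ell*Qf .
\end{equation}
We require $s\ge32$ and $R\ge1/\kappa$, and consider two cases.
\begin{itemize}
\item[] \textbf{Case I.} Only (H) is assumed, and $h=\Dt^{1/2}$. Here we put $r=2$.
\item[] \textbf{Case II.} (H) and (A$_r$) hold with $3\le r<s$, and $h=\Dt^{1/r+6/s}$.
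\end{itemize}
Recall that $h$ is only an upper bound for the fill distance. In both cases $h^r\le\Dt$, $\kappa^s=\Dt^2$ and $\ell\le1$.

\medskip\noindent\textbf{RBF.}
For an integer $s>d/2$, let $I_h=I_h^*$ be interpolation on $X$ by translates of the Mat\'ern kernel, whose Fourier transform is $(1+|\theta|^2)^{-s}$. This kernel reproduces $H^s(\R^d)$ with the norm $\|f\|_{H^s}=\|(1-\Delta)^{s/2}f\|_{L^2}$. Hence $I_h$ is an orthogonal projection in that space \cite{Wen}.

\section{Error analysis}\label{Analysis}
We first study the time stepping without spatial approximation. We then estimate the filtered MLS operator in local norms, and finally combine the two.

\subsection{Estimates for the time stepping}
Call a matrix or scalar $\cA=\cA(\xi)$ \emph{near the identity} if $\cA-I=\oo(\sqrt{\Dt})$ and $\E\cA-I=\oo(\Dt)$. By Taylor's formula, this property is preserved by products, by determinants, and by real powers of scalars. Given integers $i,\bar s\ge0$ and $\epsilon\in(0,1]$, define
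\[
\cJ f=\big(\sqrt{c_\alpha}\,\epsilon^{(|\alpha|-i)_+}\partial^\alpha f\big)_{|\alpha|\le\bar s},\qquad\text{where }\sum_\alpha c_\alpha\theta^{2\alpha}=(1+|\theta|^2)^{\bar s}.
\]
In particular, $\cJ f=f$ when $\bar s=0$.

\begin{lemma}\label{step}
Let $\cJ A_n$ and $\cJ B_{n,l}$ be bounded, and let $\Theta$ be a scalar near the identity. Then, with $C$ independent of $f$, $y$ and $\epsilon$,
\[
|\cJ\cS_nf(y)|^2+\tfrac14\Dt\,|\cJ\cZ_nf(y)|^2\le(1+C\Dt)\,\E\big[\Theta\,|(\cJ f)(\Phi_n(y))|^2\big].
\]
\end{lemma}
\begin{proof}
The derivative $\partial^\alpha(\Lambda_nf\circ\Phi_n)$ is a sum of products of $(\partial^\beta f)\circ\Phi_n$ with derivatives of entries of $\Lambda_n$ and $D\Phi_n$, whose orders add up to $|\alpha|-|\beta|$. The map $t\mapsto(t-i)_+$ is superadditive on $[0,\infty)$. Therefore
\[
\cJ(\Lambda_nf\circ\Phi_n)(y)=\cA F,\qquad F=(\cJ f)(\Phi_n(y)),
\]
where $\cA-I$ is a polynomial in $\cJ(\Lambda_n-I)$ and $\cJ DV_n$ with bounded coefficients and no constant term. These arguments are $\oo(\sqrt{\Dt})$ and have mean $\oo(\Dt)$, so $\cA$ is near the identity. Likewise $\cJ(f\circ\Phi_n)(y)=\cA'F$ with $\cA'$ near the identity. We must show that
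\[
|\E\cA F|^2+\tfrac14\sum_l|\E\xi_l\cA'F|^2\le(1+C\Dt)\E[\Theta|F|^2].
\]
Multiplying $F$ by $\Theta^{1/2}$ and $\cA,\cA'$ by $\Theta^{-1/2}$, we may assume $\Theta=1$. Let $v=\E|F-\E F|^2$. From $\E\cA F=\E\cA\,\E F+\E[(\cA-I)(F-\E F)]$ we get
\[
|\E\cA F|^2\le\big((1+C\Dt)|\E F|+C\sqrt{v\Dt}\big)^2\le(1+C\Dt)|\E F|^2+v/2 .
\]
Bessel's inequality gives $\sum_l|\E\xi_lF|^2\le v$, so $\sum_l|\E\xi_l\cA'F|^2\le2v+C\Dt\,\E|F|^2$. Since $|\E F|^2+v=\E|F|^2$, the claim follows.
\end{proof}

We shall repeatedly use $(a_1+a_2)^2\le(1+\Dt)(a_1^2+a_2^2/\Dt)$ and the following form of Gronwall's lemma. Suppose that nonnegative functions satisfy
\[
\mathcal E_n+\Dt\,\mathcal D_n\le(1+C\Dt)\cT_n\mathcal E_{n+1}+\os(\varrho^2\Dt),\qquad n<n_1\le N .
\]
Since $\cT_n$ is positive and $\cT_n\jb\cdot^a\le(1+C_a\Dt)\jb\cdot^a$, iteration gives
\begin{equation}\label{gron}
\mathcal E_n\le C\cT_n\cdots\cT_{n_1-1}\mathcal E_{n_1}+\os(\varrho^2),\qquad
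\mathcal E_0(x_0)+\Dt\sum_{n<n_1}\E\mathcal D_n(Y_n)\le C\E\mathcal E_{n_1}(Y_{n_1})+C\varrho^2 .
\end{equation}
All moments of $Y_n$ are bounded for the same reason. Taylor's formula and the symmetry of $\xi$ give
\begin{equation}\label{taylor}
\begin{aligned}
&\cS_nf-f=\os(\Dt),\quad\cZ_nf=\os(1)&&\text{for }f\in\cC^2,\\
&\cZ_{n,l}f=(Df)\sigma_{n,l}+\os(\Dt)&&\text{for }f\in\cC^3,\\
&\cT_nf=f+\Dt\,\mathcal L_nf+\os(\Dt^2)&&\text{for }f\in\cC^4.
\end{aligned}
\end{equation}

\begin{definition}
A triple $(\bar p_n,\bar q_n,\bar w^n_i)$ is $\varrho$-consistent if $\bar p_N=\nabla k+\os(\varrho)$ and, for $n<N$ and $i<n$,
\begin{align*}
\bar p_n&=\cS_n\bar p_{n+1}+\Dt\,G_n+\os(\varrho\Dt),&\bar q_n&=\cZ_n\bar p_{n+1}+\os(\varrho),\\
\bar w^n_i&=\cT_i\bar w^n_{i+1}+\os(\varrho_n\Dt),&\bar w^n_n&=H_n[\bar p_n,\bar q_n]+\os(\varrho_n),
\end{align*}
where $\Dt\sum_n\varrho_n^2\le C\varrho^2$. Unless other values are given, $\varrho_n=\varrho$.
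\end{definition}

\begin{lemma}\label{cons}
The exact triple $\big(p(t_n),\,q(t_n),\,\E[\psi(t_n,x_{t_n})\,|\,x_{t_i}=\cdot\,]\big)$ is $\Dt$-consistent. Every $\varrho$-consistent triple with $\varrho\ge\Dt$, for any admissible $\varrho_n$, satisfies $\bar p_n-p(t_n)=\os(\varrho)$ and
\[
\Dt\sum_{n<N}\E|\bar q_n(Y_n)-q(t_n,Y_n)|^2+\sum_{n<N}\int_{t_n}^{t_{n+1}}|\bar w^n_0(x_0)-\E\psi(t,x_t)|^2dt\le C\varrho^2 .
\]
\end{lemma}
\begin{proof}
The right-hand side of the equation for $p$ in \eqref{pde} is in $\cC^2$. Hence $\partial^\alpha(p(t)-p(t'))=\os(|t-t'|)$ for $|\alpha|\le2$, and integration over one step yields
\[
p(t_n)=p(t_{n+1})+\Dt\Big(\mathcal L_np(t_{n+1})+A_np(t_n)+\sum_lB_{n,l}Dp(t_{n+1})\sigma_{n,l}+g_n\Big)+\os(\Dt^2).
\]
Together with \eqref{taylor}, this proves consistency of the first two components. The third is in $\cC^4$ and solves the Kolmogorov equation, so the same argument applies to it.

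For a $\varrho$-consistent triple, $y_n=\bar p_n-p(t_n)$ satisfies $y_N=\os(\varrho)$ and $y_n=\cS_ny_{n+1}+\os(\varrho\Dt)$. Lemma \ref{step} with $\bar s=0$ and $\Theta=1$ gives
\[
|y_n|^2+\tfrac14\Dt|\cZ_ny_{n+1}|^2\le(1+C\Dt)\cT_n|y_{n+1}|^2+\os(\varrho^2\Dt).
\]
Now \eqref{gron} proves the claims on $\bar p_n$ and $\bar q_n$. In the same way,
\[
|\bar w^n_0(x_0)-\E\psi(t_n,x_{t_n})|^2\le C\E|\bar w^n_n(Y_n)-\psi(t_n,Y_n)|^2+C(\varrho_n+\Dt)^2 .
\]
Here $|\bar w^n_n-\psi(t_n)|\le C|\bar q_n-q(t_n)|+\os(\varrho+\varrho_n)$, because $D_ub$ and $D_u\sigma_l$ are bounded. Finally, $\psi(t)-\psi(t_n)=\os(\Dt)$ for $t\in[t_n,t_{n+1})$. It\^o's formula for $\psi(t_n,\cdot)$ then gives $|\E\psi(t,x_t)-\E\psi(t_n,x_{t_n})|\le C\Dt$, and we sum over $n$.
\end{proof}

\subsection{Estimates for the meshfree approximation}
In this subsection the operators are those of \eqref{mls}, in Case I or II. For an integer $L$, define
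\[
\|f\|_x^2=\ell^{-d}\int_{\R^d}|f(y)|^2\,\omega\Big(\frac{y-x}\ell\Big)dy,\qquad\omega(z)=\jb z^{-2L},\qquad f^\sharp(y)=\sup_{|y'-y|\le C_2h}|f(y')| .
\]
By the Cauchy--Schwarz inequality and \eqref{lpr},
\begin{equation}\label{out}
|K_\ell*f(x)|\le C\|f\|_x,\qquad|Qf|\le C_1f^\sharp .
\end{equation}
If $|f|\le\jb\cdot^a$ and $2L>2a+d$, then $\|f\|_x\le C\jb x^a$. We shall apply this only to the remainders produced by Lemmas \ref{res} and \ref{comp}, whose growth exponents do not depend on $L$. We fix $L$ large enough for all of them.

The first lemma is the maximum principle for local averages.

\begin{lemma}\label{maxp}
For all $f$ and $x$,
\[
\|\cS_nf\|_x^2+\tfrac14\Dt\|\cZ_nf\|_x^2\le(1+C\Dt)\,\E\|f\|^2_{\Phi_n(x)} .
\]
Moreover, $\|f\circ\Phi_n\|_x\le2\|f\|_{\Phi_n(x)}$ for each value of $\xi$.
\end{lemma}
\begin{proof}
Put $z=(y-x)/\ell$ and $\zeta=(V_n(y)-V_n(x))/\ell$. A change of variables gives
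\[
\|f\|^2_{\Phi_n(x)}=\ell^{-d}\int\Theta\,|f(\Phi_n(y))|^2\omega(z)\,dy,\qquad\Theta=\frac{\omega(z+\zeta)}{\omega(z)}\det D\Phi_n(y).
\]
We have $|\zeta|\le C\sqrt{\Dt}|z|$, $|\E\zeta|\le C\Dt|z|$ and $|D^i\omega(z)|\le C\jb z^{-i}\omega(z)$ for $i=1,2$. Thus $\Theta$ is near the identity, uniformly in $x$, $y$ and $\ell$. This proves the second claim. For the first, integrate Lemma \ref{step}, with $\bar s=0$, against $\ell^{-d}\omega(z)dy$.
\end{proof}

The next lemma shows that the filter is almost a contraction. The coefficient of $\|f_1\|_x^2$ in it is $C$, where the triangle inequality would give $C/\Dt$. This is what allows us to reach $h=\sqrt{\Dt}$ exactly.

\begin{lemma}\label{filter}
For all $f$, $f_1$ and $x$,
\[
\|K_\delta*f+f_1-K_\delta*f_1\|_x^2\le(1+C\kappa^s)\|f\|_x^2+C\|f_1\|_x^2 .
\]
\end{lemma}
\begin{proof}
After translation and scaling, $x=0$, $\ell=1$ and $\delta=\kappa$. The norm dual to $\|\cdot\|_0$ is given by
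\[
\|\phi\|_*^2=\int|\phi|^2\jb y^{2L}dy=(2\pi)^{-d}\int|\cJ\widehat\phi|^2d\theta ,
\]
where $\cJ$ is taken with $\bar s=L$ and $\epsilon=1$. Let $t=\min(1,\kappa|\theta|)$. Since $K_0$ is an even probability density, $1-\widehat K_0^2$ is comparable to $\min(1,|\cdot|^2)$. All derivatives of $\widehat K$ are bounded, and $1-\widehat K$ vanishes to order $s$ at the origin. Hence
\[
0\le\widehat K(\kappa\theta)\le1-ct^s,\qquad|(\partial^\beta(1-\widehat K))(\kappa\theta)|\le Ct^{(s-|\beta|)_+}.
\]
By Leibniz' rule, $\cJ\big(\widehat K(\kappa\,\cdot)\widehat\phi\big)=\mathsf M\,\cJ\widehat\phi$ for a matrix $\mathsf M(\theta)$. In operator norm, Young's inequality gives
\[
|\mathsf M-\widehat K(\kappa\theta)I|\le C\sum_{i=1}^L\kappa^it^{(s-i)_+}\le\tfrac c2t^s+C\kappa^s .
\]
It follows that $|\mathsf M|^2\le1-\frac c2t^s+C\kappa^s$ and $|I-\mathsf M|^2\le C(t^s+\kappa^s)$. For a small $c_1>0$ we conclude that
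\[
\|K_\kappa*\phi\|_*^2+c_1\|\phi-K_\kappa*\phi\|_*^2\le(1+C\kappa^s)\|\phi\|_*^2 .
\]
Since $K$ is even, the pairing of $K_\kappa*f+f_1-K_\kappa*f_1$ with $\phi$ is at most
\[
\|f\|_0\|K_\kappa*\phi\|_*+\|f_1\|_0\|\phi-K_\kappa*\phi\|_*\le\big(\|f\|_0^2+c_1^{-1}\|f_1\|_0^2\big)^{1/2}(1+C\kappa^s)^{1/2}\|\phi\|_* .\qedhere
\]
\end{proof}

A filtered function remains almost polynomial on each stencil after one time step. Sampling it at the nodes is therefore a small perturbation.

\begin{lemma}\label{samp}
Let $f=K_\delta*e$ and $\Xi(x)=(\E\|e\|^2_{\Phi_n(x)})^{1/2}$. Then
\begin{gather*}
\|(Q-\one)\cS_nf\|_x\le C\Dt\,\Xi(x),\qquad\|(\cS_nf)^\sharp\|_x\le C\,\Xi(x),\\
\|(\cZ_nf)^\sharp\|_x\le C\|\cZ_nf\|_x+C\,\Xi(x).
\end{gather*}
\end{lemma}
\begin{proof}
Let $K$ be supported in $B(0,C_3-1)$, and put $\cM(y)=(\delta^{-d}\int_{B(y,C_3\delta)}|e|^2)^{1/2}$. Then
\begin{equation}\label{inv}
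|\partial^\alpha f|\le C\delta^{-|\alpha|}\cM(y)\quad\text{on }B(y,\delta),\qquad|\alpha|\le s .
\end{equation}
The weight in $\|\cdot\|_x$ varies by a bounded factor on balls of radius $\oo(\ell)$. Fubini's theorem therefore gives $\|\cM\|_x\le C\|e\|_x$, and Lemma \ref{maxp} gives $\|\E\,\cM\circ\Phi_n\|_x\le C\,\Xi(x)$.

Fix $y$ and $\xi$, and let $B$ be the closed ball of radius $C_2h$ about $y$. Let $\tilde\Lambda$ and $\tilde\Phi$ be the Taylor polynomials at $y$ of $\Lambda_n$ and $\Phi_n$, of degrees $r-1$ and $r$. As $h/\delta=\kappa$ is small, both $\Phi_n$ and $\tilde\Phi$ map $B$ into $B(\Phi_n(y),\delta)$. By \eqref{inv}, on $B$ we have
\[
|\Lambda_nf\circ\Phi_n-\tilde\Lambda f\circ\tilde\Phi|\le C\Big(h^r+\frac{h^{r+1}}\delta\Big)\cM(\Phi_n(y)),\qquad
|D^s(\tilde\Lambda f\circ\tilde\Phi)|\le C\delta^{-s}\cM(\Phi_n(y)).
\]
Since $h^r+(h/\delta)^s\le2\Dt$, the function $\Lambda_nf\circ\Phi_n$ is within $C\Dt\,\cM(\Phi_n(y))$ of an element of $\pi_{s-1}$ on $B$. Averaging over $\xi$ and using \eqref{lpr} proves the first claim. The second follows from \eqref{inv} with $\alpha=0$.

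The same argument with $\Lambda_n=I$ shows that $\cZ_nf$ is within $C\sqrt{\Dt}\,\E\cM(\Phi_n(y))$ of an element of $\pi_{s-1}$ on $B$. All norms on $\pi_{s-1}$ are equivalent, so
\[
(\cZ_nf)^\sharp(y)\le C\Big(h^{-d}\int_B|\cZ_nf|^2\Big)^{1/2}+C\,\E\cM(\Phi_n(y)).
\]
Another application of Fubini's theorem proves the third claim.
\end{proof}

\begin{definition}
A family $f$ is \emph{resolved} in Case I if $f\in\cC^4$. It is \emph{resolved} in Case II if $\partial^\alpha f=\os(\epsilon^{-|\alpha|})$ for $|\alpha|\le s$, where $\epsilon=\Dt^{1/r}=\ell/\kappa$.
\end{definition}

\begin{lemma}\label{res}
Let $f$ be resolved, $f^\circ=K_\delta*f-f$ and $f_1=K_\ell*f-f$. Then $f^\circ$ and $f_1$ are $\os(\Dt^{3/2})$, and the three functions
\[
Qf-f,\qquad f^\circ-(f_1-K_\delta*f_1),\qquad(Q-\one)\cS_nf^\circ
\]
are $\os(\Dt^2)$.
\end{lemma}
\begin{proof}
If $D^i\phi=\os(\varrho)$ for some $i\le s$, polynomial reproduction gives
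\begin{equation}\label{approx}
(Q-\one)\phi=\os(\varrho h^i),\qquad K_\lambda*\phi-\phi=\os(\varrho\lambda^i)\quad(0<\lambda\le1).
\end{equation}
Also $1-\one\le(\jb x/R)^s=\os(\Dt^2)$. The second function in the statement equals $K_\delta*K_\ell*f-K_\ell*f$, which is $\os(\delta^s\ell^{-s})=\os(\Dt^2)$.

In Case II, \eqref{approx} with $i=s$ shows that $Qf-f$, $f^\circ$ and $f_1$ are $\os(\kappa^s)=\os(\Dt^2)$, and all claims follow.

In Case I, use $i=4$, together with $h^4=\Dt^2$ and $\delta\le\ell\le\Dt^{3/8}$. This leaves only $(Q-\one)\cS_nf^\circ$. Since $\Lambda_n-I=\oo(\sqrt{\Dt})$, we have $\cS_nf^\circ=\cT_nf^\circ+\os(\Dt^2)$. The family $\cT_nf^\circ$ is in $\cC^4$, so \eqref{approx} applies again.
\end{proof}

\begin{lemma}\label{comp}
There is a $\Dt$-consistent triple such that $\bar p_n$ and $\bar w^n_i$ are resolved and $I_h^*\bar q_n-\bar q_n=\os(\Dt)$.
\end{lemma}
\begin{proof}
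In Case I take the exact triple. The last claim follows from \eqref{approx}, since $q(t_n)\in\cC^3$ and $\ell^3\le\Dt$.

In Case II, convolve each of $b,\sigma_l,A,B_l,g,\nabla k,D_ub,D_u\sigma_l,\nabla_uj$ in $x$ with $K_\epsilon$, and mark the resulting objects by a superscript $\epsilon$. By \eqref{approx}, each of these data changes by $\os(\epsilon^r)=\os(\Dt)$. Define $\bar p_N=(\nabla k)^\epsilon$ and
\[
\bar p_n=\cS^\epsilon_n\bar p_{n+1}+\Dt\,G_n^\epsilon,\quad\bar q_{n,l}=(D\bar p_{n+1})\sigma^\epsilon_{n,l},\quad\bar w^n_n=H^\epsilon_n[\bar p_n,\bar q_n],\quad\bar w^n_i=\cT^\epsilon_i\bar w^n_{i+1}.
\]
Take $\cJ$ with $i=3$ and $\bar s=s+1$. Since $r\ge3$, the functions $\cJ A^\epsilon$ and $\cJ B^\epsilon_l$ are bounded, and $\cJ G^\epsilon_n$ and $\cJ\bar p_N$ are $\os(1)$. Lemma \ref{step} and \eqref{gron}, applied to the smoothed data, give $\cJ\bar p_n=\os(1)$.

Now take $\cJ$ with $i=2$ and $\bar s=s$. By Leibniz' rule, $\cJ\bar q_n$ and $\cJ\bar w^n_n$ are $\os(1)$. Lemma \ref{step} and \eqref{gron} extend this bound to the whole family $\bar w$. Thus all three families are resolved, $\bar p\in\cC^3$ and $\bar w\in\cC^2$. The claim on $I_h^*\bar q_n$ follows from Lemma \ref{res}.

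It remains to check consistency for the original data. The difference $V'=V_n^\epsilon-V_n$ is $\os(\Dt^{3/2})$ and has mean $\os(\Dt^2)$. For $f\in\cC^2$,
\[
f\circ\Phi_n^\epsilon-f\circ\Phi_n=(Df)V'+\os(\Dt^2).
\]
Therefore $\cT^\epsilon_nf-\cT_nf=\os(\Dt^2)$ and $\cZ^\epsilon_nf-\cZ_nf=\os(\Dt)$. Since $\cS_n=(I-\Dt A_n)^{-1}(\cT_n+\Dt\sum_lB_{n,l}\cZ_{n,l})$, also $\cS_n^\epsilon f-\cS_nf=\os(\Dt^2)$. The condition on $\bar q_n$ follows from \eqref{taylor}.
\end{proof}

\subsection{Convergence of the gradient and of the control}
We combine the preceding lemmas into one step of the error recursion.

\begin{lemma}\label{rec}
In Case I or II, let $y_n=\cS_nI_hy_{n+1}+\Dt\,G_n$. Let $\bar y_n,\bar y_{n+1}$ be resolved, with $\bar y_n=\cS_n\bar y_{n+1}+\Dt\,G_n+\os(\Dt^2)$. Put
\[
e_n=Qy_n-\bar y_n,\qquad\mathcal E_n(x)=\|e_n\|_x^2,\qquad\mu=I_hy_{n+1}-\bar y_{n+1}.
\]
If $L$ is large enough for the growth exponents involved, then for some $c>0$
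\begin{align}
\mathcal E_n(x)+c\Dt\|(\cZ_n\mu)^\sharp\|_x^2&\le(1+C\Dt)\cT_n\mathcal E_{n+1}(x)+\os(\Dt^3),\label{rec1}\\
\|(y_n-\bar y_n)^\sharp\|_x^2&\le C\cT_n\mathcal E_{n+1}(x)+\os(\Dt^3).\label{rec2}
\end{align}
\end{lemma}
\begin{proof}
Write $\Xi^2=\cT_n\mathcal E_{n+1}$. We have
\[
\mu=K_\delta*e_{n+1}+\bar y_{n+1}^\circ,\qquad y_n-\bar y_n=\cS_n\mu+\os(\Dt^2).
\]
Hence \eqref{rec2} follows from Lemmas \ref{samp} and \ref{res}. The same lemmas, applied to $e_n=Q\cS_n\mu+\os(\Dt^2)$ and to $\cZ_n\mu=\cZ_n(K_\delta*e_{n+1})+\os(\Dt)$, give
\begin{equation}\label{two}
\begin{aligned}
\|e_n\|_x&\le\|\cS_n\mu\|_x+C\Dt\,\Xi(x)+\os(\Dt^2),\\
\|(\cZ_n\mu)^\sharp\|_x&\le C\|\cZ_n\mu\|_x+C\,\Xi(x)+\os(\Dt).
\end{aligned}
\end{equation}
By Lemma \ref{res}, $\mu=K_\delta*e_{n+1}+f_1-K_\delta*f_1+\os(\Dt^2)$ with $f_1=\os(\Dt^{3/2})$. Lemma \ref{filter} then gives $\|\mu\|_x^2\le(1+C\Dt)\mathcal E_{n+1}(x)+\os(\Dt^3)$. By Lemma \ref{maxp},
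\[
\|\cS_n\mu\|_x^2+\tfrac14\Dt\|\cZ_n\mu\|_x^2\le(1+C\Dt)\Xi(x)^2+\os(\Dt^3).
\]
Squaring \eqref{two} and inserting this bound proves \eqref{rec1}.
\end{proof}

We say that the scheme \eqref{scheme}--\eqref{grad} \emph{has accuracy $\varrho$} if, for all $u\in U_N$,
\begin{gather}
\max_{n\le N}|I_h^*p_n(x)-p(t_n,x)|\le C\varrho\jb x^a\qquad(x\in\R^d),\label{E1}\\
\Dt\sum_{n<N}\E|I_h^*q_n(Y_n)-q(t_n,Y_n)|^2\le C\varrho^2,\label{E2}\\
\|J_N'(u)-J'(u)\|\le C\varrho .\label{E3}
\end{gather}
In \cite{SB} the adjoint errors are measured with the nested numerical expectation, which need not be positive for our operators. This is why \eqref{E1} is pointwise and \eqref{E2} uses the Euler chain.

\begin{theorem}\label{main}
Assume (H). Use the filtered MLS operators \eqref{mls} with an even $s\ge32$ and $R\ge\Dt^{-2/s}$. Let $X\subset[-R,R]^d$ be any finite set with fill distance at most $h$, where either
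\begin{enumerate}[(I)]
\item $h=\Dt^{1/2}$, or
\item (A$_r$) holds with $3\le r<s$, and $h=\Dt^{1/r+6/s}$.
\end{enumerate}
Then, for small $\Dt$, the scheme has accuracy $\Dt$. If (C) holds as well and $\rho,\theta$ are as in Theorem \ref{opt}, the iterates \eqref{iter} satisfy
\[
\|u^i-u^*\|\le\theta^i\|u^0-u^*\|+C\Dt .
\]
\end{theorem}
\begin{proof}
Take the triple of Lemma \ref{comp}, and apply Lemma \ref{rec} with $y_n=p_n$ and $\bar y_n=\bar p_n$. Here $e_N=\os(\Dt)$ and $q_n-\bar q_n=\cZ_n\mu+\os(\Dt)$. By \eqref{gron}, \eqref{rec1} and \eqref{rec2},
\begin{equation}\label{pq}
\|e_n\|_x+\|(p_n-\bar p_n)^\sharp\|_x=\os(\Dt),\qquad\Dt\sum_{n<N}\E\|(q_n-\bar q_n)^\sharp\|^2_{Y_n}\le C\Dt^2 .
\end{equation}
From \eqref{out} and Lemmas \ref{res} and \ref{comp} we obtain
\begin{gather*}
I_h^*p_n-\bar p_n=K_\ell*e_n+(K_\ell*\bar p_n-\bar p_n)=\os(\Dt),\\
|I_h^*q_n(x)-\bar q_n(x)|\le C\|(q_n-\bar q_n)^\sharp\|_x+\os(\Dt).
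\end{gather*}
With Lemma \ref{cons}, this proves \eqref{E1} and \eqref{E2}.

Next fix $n$, and apply \eqref{rec1} with $(\cT_i,0)$ in place of $(\cS_i,G_i)$ to $w^n_i$ and $\bar w^n_i$, $i\le n$. Since $D_ub$ and $D_u\sigma_l$ are bounded, \eqref{pq} bounds the terminal error:
\[
\|Qw^n_n-\bar w^n_n\|_x\le C\|(q_n-\bar q_n)^\sharp\|_x+\os(\Dt).
\]
Using \eqref{out}, Lemma \ref{res} and \eqref{gron}, we find
\[
|I_h^*w^n_0(x_0)-\bar w^n_0(x_0)|^2\le C\|Qw^n_0-\bar w^n_0\|_{x_0}^2+C\Dt^2\le C\E\|(q_n-\bar q_n)^\sharp\|^2_{Y_n}+C\Dt^2 .
\]
We multiply by $\Dt$ and sum over $n$. Then \eqref{pq} and Lemma \ref{cons} give \eqref{E3}. The last assertion follows from Theorem \ref{opt}.
\end{proof}

\begin{remark}
With $R=\Dt^{-2/s}$, the number of nodes needed is $\oo(\Dt^{-d/2-2d/s})$ in Case I and $\oo(\Dt^{-d/r-8d/s})$ in Case II, and $s$ may be arbitrarily large. For both constructions of $Q$ in Section \ref{ops}, one value of $I_hf$ involves $\oo(\Dt^{-2d/s})$ nodes. All $N$ values in \eqref{grad} can be obtained in one forward sweep with the transposed matrices. The smoothed data of Lemma \ref{comp} are not used by the algorithm.
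\end{remark}

For smoother data, RBF interpolation needs neither a filter nor a relation between $h$ and $\Dt$.

\begin{theorem}\label{rbf}
Let $s>d/2+4$ be an integer, assume (A$_s$), and use Mat\'ern interpolation of order $s$. For every $\eta>0$ there is $\vartheta>0$ with the following property. If $R=h^{-\vartheta}$, $X\subset[-R,R]^d$ is any finite set with fill distance at most $h$, and $h$ and $\Dt$ are small, then the scheme has accuracy
\[
\Dt+h^{s-2-d/2-\eta}.
\]
Under (C), with $\rho,\theta$ as in Theorem \ref{opt}, $\|u^i-u^*\|\le\theta^i\|u^0-u^*\|+C(\Dt+h^{s-2-d/2-\eta})$.
\end{theorem}
\begin{proof}
Let $a\ge0$ be the growth exponent in (A$_s$). Put $\vartheta=\eta/(a+d/2)$, $\cN=R^{a+d/2}=h^{-\eta}$ and $\varrho=h^{s-2-d/2}\cN$.

\emph{Step 1: stability.} Integrating Lemma \ref{step} with $\bar s=s$, $\epsilon=1$ and $\Theta=\det D\Phi_n(y)$ gives
\[
\|\cS_nf\|_{H^s}^2+\tfrac14\Dt\|\cZ_nf\|_{H^s}^2\le(1+C\Dt)\|f\|_{H^s}^2 .
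\]
Let $\chi$ be a cutoff with bounded derivatives, equal to one on $\Omega$ and supported in $2\Omega$. The products of $\chi$ with $G_n$, $\nabla k$ and $\nabla_uj$ have $H^s$ norm at most $C\cN$. The functions $y_n=I_hp_n$ satisfy $y_N=I_h(\chi\nabla k)$ and $y_n=I_h(\cS_ny_{n+1}+\Dt\chi G_n)$, and $I_h$ has norm one in $H^s$. Hence
\begin{equation}\label{native}
\max_n\|y_n\|_{H^s}^2+\Dt\sum_n\|q_n\|_{H^s}^2\le C\cN^2 .
\end{equation}

\emph{Step 2: accumulated interpolation errors.} Let $\lambda=(1-\Dt/h^2)_+$, $\Gamma_{N+1}=0$ and
\[
\Gamma_n=y_n-p_n+\lambda\Gamma_{n+1}.
\]
Each $\Gamma_n$ vanishes on $X$. Write $|f|_{i,x}$ for the norm in $H^i(x+(-1,1)^d)$. We claim that
\begin{equation}\label{split}
\Gamma_n=f_1+f_2,\qquad|f_1|_{s,x}=\os(\cN),\qquad|f_2|_{s-2,x}=\os(h^2\cN).
\end{equation}
If $\lambda=0$, take $f_2=0$. Otherwise, summation by parts gives $\Gamma_n=f_1+f_2$ with
\[
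f_1=y_n-(1-\lambda)\sum_{i=n+1}^N\lambda^{i-n-1}y_i-\lambda^{N-n}\nabla k,\qquad
f_2=-\sum_{i=n}^{N-1}\lambda^{i-n}\big((\cS_i-I)y_{i+1}+\Dt\,G_i\big).
\]
The bound on $f_1$ follows from \eqref{native}. For $f_2$ we use
\begin{gather*}
\cT_if-f=\Dt(Df)b_i+\E\int_0^1(1-t)D^2f(\cdot+tV_i)[V_i,V_i]\,dt,\\
\cZ_{i,l}f=\Dt^{-1/2}\,\E\int_0^1\xi_l\,Df(\cdot+tV_i)V_i\,dt .
\end{gather*}
Composition with $\mathrm{id}+tV_i$ is uniformly bounded on $H^{s-2}$, and $V_i$ and its derivatives up to order $s$ are $\os(\sqrt{\Dt})$. Thus $|(\cS_i-I)f|_{s-2,x}=\os(\Dt\|f\|_{H^s})$. Since $\sum_{i\ge0}\lambda^i=h^2/\Dt$, \eqref{split} follows.

\emph{Step 3: use of the zeros.} We show that
\begin{equation}\label{zeros}
h^{|\alpha|}\partial^\alpha\Gamma_n=\os(h^2\varrho),\qquad|\alpha|\le2 .
\end{equation}
Suppose first that $x+[-1,1]^d\subset\Omega$. Let $\Pi$ be interpolation onto $\pi_{s-1}$ at the nodes given in Section \ref{ops} for the cube with center $x$ and side $C_*h$. For $i\in\{s,s-2\}$ we have $i>d/2+2$. The Bramble--Hilbert lemma and scaling therefore give
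\[
h^{|\alpha|}|\partial^\alpha(f-\Pi f)(x)|\le Ch^{i-d/2}|f|_{i,x}.
\]
As $\Pi\Gamma_n=0$, we have $\Gamma_n=(f_1-\Pi f_1)+(f_2-\Pi f_2)$, and \eqref{zeros} follows from \eqref{split}. At all other points $\jb x\ge R/2$, so $1\le h^s(2\jb x)^{s/\vartheta}$. There \eqref{zeros} follows from \eqref{split} and the Sobolev embedding.

\emph{Step 4: consistency.} Put $\bar p_n=y_n-\Gamma_n=p_n-\lambda\Gamma_{n+1}$. Then $\bar p_N=\nabla k$, and $\bar p_n$ differs from both $p_n$ and $I_hp_n$ by $\os(\varrho)$. By \eqref{taylor}, \eqref{zeros} and $1-\lambda\le\Dt/h^2$,
\begin{gather*}
\bar p_n-\cS_n\bar p_{n+1}-\Dt\,G_n=(\cS_n-I)\Gamma_{n+1}+(1-\lambda)\Gamma_{n+1}=\os(\varrho\Dt),\\
q_n-\cZ_n\bar p_{n+1}=\cZ_n\Gamma_{n+1}=\os(\varrho).
\end{gather*}
For fixed $n$, let $\cN_n=\cN+\|q_n\|_{H^s}$ and $\varrho_n=h^{s-2-d/2}\cN_n$. We have $\|\chi w^n_n\|_{H^s}\le C\cN_n$ and $|w^n_n|_{s,x}=\os(\cN_n)$. The argument above thus applies to the recursion \eqref{grad}, with $w^n_n$ and $\cN_n$ in place of $\nabla k$ and $\cN$. It yields functions with
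\[
\bar w^n_n=w^n_n,\qquad\bar w^n_i=\cT_i\bar w^n_{i+1}+\os(\varrho_n\Dt),\qquad\bar w^n_0=I_hw^n_0+\os(\varrho_n).
\]
By \eqref{native}, $\Dt\sum_n\varrho_n^2\le C\varrho^2$. Hence $(\bar p_n,q_n,\bar w^n_i)$ is $(\Dt+\varrho)$-consistent. Lemma \ref{cons} and Theorem \ref{opt} complete the proof.
\end{proof}

\section{Demonstration of sharpness}\label{Sharp}
The first two examples below use the standard method of data that cannot be distinguished at the nodes \cite{Nov}. The third is an instance of the order barrier for monotone schemes \cite{God}.

\begin{theorem}\label{lower}
In each statement, the constants, including those in the hypotheses satisfied by the problems, are independent of $\lambda$ and $M$.
\begin{enumerate}[(a)]
\item For small $\lambda>0$ there are two problems satisfying (H) and (C) whose data $b$, $\sigma_l$, $\nabla_xj$, $\nabla_uj$, $k$, $j_0$ coincide near $\lambda\mathbb Z^d$, and whose optimal controls are at distance at least $c\lambda^2$.
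\item Let $r\ge4$. Consider a deterministic method that inspects the data and their derivatives at no more than $M\ge1$ points of $\R^d$, which it may choose adaptively. Its control error is at least $cM^{-r/d}$ for some problem satisfying (H), (A$_r$) and (C).
\item Let $d=1$ and $X=\lambda\mathbb Z\cap[-1,1]$ with $1/\lambda\in\mathbb N$. Let $I_h=I_h^*$ have nonnegative basis functions and reproduce affine functions on $[-1,1]$. There is a fixed problem satisfying (A$_r$) for all $r$, with dynamics preserving $[-1,1]$, such that $\|J_N'(u)-J'(u)\|\ge c\lambda-C\Dt$ whenever $\Dt\le\lambda/2$.
\end{enumerate}
\end{theorem}

For nodes in $\lambda\mathbb Z^d$, the algorithm produces the same iterates for the two problems in (a), whatever $I_h$ and $I_h^*$ are. First order accuracy on the class (H), (C) therefore forces $\lambda=\oo(\sqrt{\Dt})$, which matches Case I. Part (b) shows that the node count of Case II has the optimal exponent as $s\to\infty$, for $r\ge4$. Part (c) shows that the condition $h\lesssim\Dt$ of \cite{SB} cannot be relaxed for positive operators that reproduce affine functions.

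\begin{proof}
\textbf{Problem setup.} In all cases $\mathbf C=[-1,1]$, $j_0(v)=v^2/2$, $k=0$ and $T=1$. In (a) and (b), $m=d$, $\sigma=I$ and $x_0=0$.

\textbf{Case (a).} Let $\varphi$ be smooth and $1$-periodic, with mean one, and zero near $\mathbb Z$. Let $\mathbf e$ be the first unit vector and $x^1$ the first coordinate. Take
\[
b=v\mathbf e,\qquad j=\pm\lambda^2\int_0^{x^1}\varphi(y/\lambda)\,dy .
\]
The function $\varphi_t(y)=\E\varphi((y+W^1_t)/\lambda)$ has the Fourier coefficients $\widehat\varphi_ne^{-2\pi^2n^2t/\lambda^2}$. Hence
\[
\int_0^\infty\|\partial_y^i(\varphi_t-1)\|_\infty dt\le C\lambda^{2-i},\qquad0\le i\le4 .
\]
We have $p=\psi\mathbf e$ and
\[
\psi(t,x)=\pm\lambda^2\int_t^1\varphi_{t'-t}\Big(x^1+\int_t^{t'}u\Big)dt',\qquad
J'(u)(t)=u(t)\pm\lambda^2\int_t^1\varphi_{t'}\Big(\int_0^{t'}u\Big)dt' .
\]
Thus (H) holds uniformly in $\lambda$. The last term of $J'(u)$ equals $\pm\lambda^2(1-t)+\oo(\lambda^4)$. It is Lipschitz in $t$ with constant $\oo(\lambda^2)$, and in $u$ with constant $\oo(\lambda^3)$. It follows that (C) holds, $J'(u^*)=0$, and $u^*(t)=\mp\lambda^2(1-t)+\oo(\lambda^4)$.

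\textbf{Case (b).} Take $b=0$ and run the method with $j=0$. Divide $[0,1]^d$ into cubes of side $\lambda$, where $1/\lambda=\lceil(2M)^{1/d}\rceil\ge2$. At least half of the open cubes contain no inspected point. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$. Let $\phi=\lambda^r\sum_z\varphi((\cdot-z)/\lambda)$, where $z$ runs over the lower corners of these empty cubes. The method returns the same control for the two costs
\[
j(x,v)=\pm\lambda\sin(v/\lambda)\,\phi(x).
\]
Both satisfy (A$_r$) uniformly. They also satisfy (H), because $p(t)$ and $\psi=\nabla_uj$ are in $\cC^r$ and $r\ge4$. With $\bar\phi(t)=\E\phi(W_t)$,
\[
J'(u)(t)=u(t)\pm\cos(u(t)/\lambda)\,\bar\phi(t).
\]
The function $\bar\phi$ is uniformly Lipschitz, $0\le\bar\phi\le\lambda^r$, and $\bar\phi\ge c\lambda^r$ on $[1/2,1]$. Since $\lambda^{r-1}\le1/2$, (C) holds and $u^*=\mp\cos(u^*/\lambda)\bar\phi$. The two optimal controls have opposite signs and modulus at least $\bar\phi/2$. One of them is therefore at distance at least $c\lambda^r\ge c'M^{-r/d}$ from the output.

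\textbf{Case (c).} Take $b=-x$, $\sigma=0$, $x_0=1$ and $j=vx^2$. Then $J'(u)(t)=u(t)+e^{-2t}$, while $J_N'(u)=u_n+\E\hat Y_n^2$ on $[t_n,t_{n+1})$. Here $\hat Y$ is the Markov chain on $X$ with $\hat Y_0=1$ whose transition probabilities from $z$ are the values of the basis functions at $(1-\Dt)z$. Reproduction of affine functions gives $\E[\hat Y_{n+1}|\hat Y_n]=(1-\Dt)\hat Y_n$.

A random variable with values in $\lambda\mathbb Z$, whose mean is at distance $y\le\lambda/2$ from that lattice, has variance at least $y(\lambda-y)\ge y\lambda/2$. Taking $y=\Dt|\hat Y_n|$, we get
\[
\operatorname{Var}\hat Y_{n+1}\ge(1-\Dt)^2\operatorname{Var}\hat Y_n+\tfrac12\lambda\Dt(1-\Dt)^n .
\]
Hence $\operatorname{Var}\hat Y_n\ge c\lambda t_n$. Since $(\E\hat Y_n)^2=e^{-2t_n}+\oo(\Dt)$, the claim follows.
\end{proof}

\end{document}
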